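# The exact residual exponent of the shrinking projection method for families of quasi-nonexpansive mappings in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residuals of the shrinking projection method are known to be square summable. We find the critical summability exponent in $\mathbb R^d$ for every $d\ge2$. It is given by $p_2=1$, $p_3=4/3$ and $p_{d+2}=1+p_d/2$. For any families of quasi-nonexpansive mappings with a common fixed point, the residuals satisfy a uniform $\ell^p$ bound when $p>p_d$. No such bound holds when $p<p_d$, even for sequences of nonexpansive mappings. For two quasi-nonexpansive mappings used in parallel, the worst-case number of steps needed to reach residual $\varepsilon$ is $\varepsilon^{-p_d+o(1)}$. We also deduce a best-iterate rate in $\mathbb R^d$ for a hybrid algorithm with Cesàro means for split equilibrium problems and systems of variational inequalities. Sharpness is not claimed for that algorithm or for a fixed finite family of nonexpansive mappings.

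*MSC:* 47H10, 47J25, 52A20, 65K15

*Keywords:* Shrinking projection method; Rate of convergence; Fixed point problem; Split equilibrium problem; Cesàro means

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection onto $C$. A mapping $T:C\to H$ is *nonexpansive* if
$$\|Tx-Ty\|\le\|x-y\|,\qquad\forall x,y\in C.$$
It is *quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and this inequality holds whenever $y\in Fix(T)$.

For each $n\ge1$, let $\mathcal T_n$ be a nonempty family of quasi-nonexpansive mappings. Assume that the set $\mathcal F$ of common fixed points of all these mappings is nonempty. Given $x_0\in H$, the *shrinking projection method* starts from $C_1=C$ and computes
$$\begin{cases}x_n=P_{C_n}x_0,\\ C_{n+1}=\{z\in C_n:\ \|Tx_n-z\|\le\|x_n-z\|\ \text{ for all }T\in\mathcal T_n\}.\end{cases}\tag{1.1}$$
Relaxation parameters can be absorbed into the mappings. We write
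$$e_n=\sup_{T\in\mathcal T_n}\|x_n-Tx_n\|,\qquad R=\operatorname{dist}(x_0,\mathcal F).$$

In 1968, Haugazeau [1] obtained strong convergence by projecting a fixed anchor onto outer approximations of the solution set. The idea was developed by Bauschke and Combettes [2] and by Nakajo and Takahashi [3].

In 2008, Takahashi, Takeuchi and Kubota [4] introduced (1.1) for a sequence of nonexpansive mappings, with one mapping per step. Versions for quasi-nonexpansive mappings and for simultaneous cuts followed; see [5,6].

In 2015, Deepho, Martínez-Moreno, Sitthithakerngkiet and Kumam [7] combined (1.1) with Cesàro means to treat a split equilibrium problem together with a general system of variational inequalities. They examined the rate of convergence, and the shrinking of the sets $C_n$, through numerical experiments on the real line.

The standard convergence argument, used in [2,4,7], yields
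$$\sum_n e_n^2\le4\sum_n\|x_{n+1}-x_n\|^2\le4R^2.\tag{1.2}$$
So a residual of size $\varepsilon$ is reached within $O((R/\varepsilon)^2)$ steps. We know of no published improvement of this exponent in $\mathbb R^d$, $d\ge2$, without regularity assumptions on the mappings.

**Problem 1** (*Summability*)**.** For which $p$ is $\sum_ne_n^p$ bounded by a constant multiple of $R^p$ for all runs of (1.1) in $\mathbb R^d$?

**Problem 2** (*Complexity*)**.** For a fixed finite family of quasi-nonexpansive mappings in $\mathbb R^d$, how many steps can (1.1) need to reach $e_n\le\varepsilon$?

In this paper, we determine the exponent in both problems. Put
$$p_2=1,\qquad p_3=\tfrac43,\qquad p_{d+2}=1+\tfrac12p_d.\tag{1.3}$$
Thus $p_d=2-2^{1-d/2}$ for even $d$, and $p_d=2-\frac13\,2^{(5-d)/2}$ for odd $d$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $p_d$ | $1$ | $4/3$ | $3/2$ | $5/3$ | $7/4$ | $11/6$ | $15/8$ |

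The bound in Problem 1 holds for $p>p_d$ and fails for $p<p_d$. For families of at least two mappings, the answer to Problem 2 is $(R/\varepsilon)^{p_d+o(1)}$. Both upper bounds come from a theorem on arbitrary nested convex sets (Section 3), which also applies to the algorithm of [7] (Section 4). The lower bounds are proved in Section 5.

We recall some related work. Halpern's iteration for one nonexpansive mapping has residual $O(1/n)$, which is optimal in Hilbert space [8,9]. For Kelley's cutting-plane method, a packing argument gives a bound whose exponent grows linearly with $d$; see [10]. Self-contracted curves in $\mathbb R^d$ are studied in [11,12] through the convex hulls of their tails, and we use such hulls too. We also borrow two ideas from polytope approximation: Dudley's parametrization of a convex surface by "point plus normal" [13], and the polarity between a cap and its set of supporting slopes [14].

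## 2. Preliminaries

We write $X\lesssim Y$ if $X\le cY$, where $c$ depends only on the dimension and on the exponents under discussion. The closed unit ball is $\mathbb B$.

Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex sets and $x_n=P_{C_n}0$. For $i<j$ we have $x_j\in C_i$, so
$$\langle x_i,x_j-x_i\rangle\ge0,\quad\text{that is,}\quad\|x_j-x_i\|^2\le\|x_j\|^2-\|x_i\|^2.\tag{2.1}$$
We shall use this for all pairs $i<j$, whereas (1.2) uses only consecutive pairs.

**Definition 2.1.** Let $k\ge0$ and $\delta>0$. A *$\delta$-chain over $\mathbb R^k$* is a finite sequence
$$(y_i,s_i,u_i,t_i)\in\mathbb R^k\times[-1,1]\times\mathbb B\times[0,1]$$
such that, for all $i<j$,
$$\|y_j-y_i\|^2\le t_j-t_i\tag{2.2}$$
and
$$D_{ij}(u_i)\ge\delta,\qquad\text{where }D_{ij}(u):=s_j-s_i-\langle u,y_j-y_i\rangle.\tag{2.3}$$
We call $(y_i,s_i)$ the points, $u_i$ the slopes and $t_i$ the times. The greatest length of such a chain is $M_k(\delta)$.

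The points of a chain are $\delta/2$-separated and form a set of diameter at most $3$. Hence $M_k(\delta)$ is finite, and it is nonincreasing in $\delta$.

Suppose that a sequence satisfies the definition with the weaker bounds $|s_i|\le B$ and $t_i\in[0,B^2]$. Dividing the points by $B$ and the times by $B^2$ turns it into a $\delta/B$-chain. We refer to this as *rescaling*.

**Lemma 2.2.** *Let $m\in\{1,2\}$ and $k\ge m$. Suppose that each index $i$ of a $\delta$-chain over $\mathbb R^k$ has an $m$-dimensional simplex $\Sigma_i\subset\mathbb B$ such that $D_{ij}\ge\delta$ on $\Sigma_i$ for all $j>i$. Then*
$$\sum_i\operatorname{vol}_m(\Sigma_i)\lesssim M_{k-m}(\delta/2).$$

**Proof.** Let $\pi$ be the projection onto $m$ of the coordinates, and let $v\in\pi\mathbb B$. For each $i$ with $v\in\pi\Sigma_i$, choose a slope in $\Sigma_i\cap\pi^{-1}(v)$. Replace $s_i$ by $s_i-\langle v,\pi(y_i-y_1)\rangle\in[-2,2]$, and delete those $m$ coordinates from $y_i$ and from the slope. After rescaling, these indices form a $\delta/2$-chain over $\mathbb R^{k-m}$.

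So $v$ lies in at most $M_{k-m}(\delta/2)$ of the sets $\pi\Sigma_i$. Integrate over $v$ and sum over $\pi$. The Cauchy–Binet formula gives $\operatorname{vol}_m(\Sigma_i)\le\sum_\pi\operatorname{vol}_m(\pi\Sigma_i)$, and the claim follows. □

**Lemma 2.3** (cf. [13])**.** *Let $0<\eta\le1$. Suppose that $y_i,s_i,u_i\in[-1,1]$, $1\le i\le N$, satisfy $s_j-s_i-u_i(y_j-y_i)\ge\eta$ for all $i<j$. Then $N\lesssim\eta^{-3/2}$.*

**Proof.** Fix $v\in[-2,2]$ and put $b_i=s_i+\frac12(y_i-v)^2$. For $i<j$,
$$b_j-b_i\ge\eta+(u_i+y_i-v)(y_j-y_i)+\tfrac12(y_j-y_i)^2\ge\eta-\tfrac12(u_i+y_i-v)^2.$$
The $b_i$ are bounded, so only $O(1/\eta)$ indices satisfy $|u_i+y_i-v|\le\sqrt\eta$. All indices are covered by $O(\eta^{-1/2})$ values of $v$. □

**Lemma 2.4.** *For $0<\delta\le1$, we have $M_0(\delta)\lesssim\delta^{-1}$ and $M_1(\delta)\lesssim\delta^{-4/3}$.*

**Proof.** The first bound is immediate. Split a $\delta$-chain over $\mathbb R$ into groups of $32$ consecutive indices, discarding a remainder. For a group, let $W^2$ be the difference between its last and first times, and let $\omega$ be the diameter of its set of slopes.

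Suppose that $\omega W\le\delta/2$. Let $i$ and $j$ be the first and last indices of the group. Then $D_{l,l+1}(u_j)\ge\delta/2$ for $i\le l<j$, and so $D_{il}(u_j)\ge16\delta$ for all $l>j$. Taking the point of index $i$ and the slope $u_j$ from each such group gives a $16\delta$-chain.

Suppose instead that $\omega W>\delta/2$. Choose $i<j$ in the group with $|u_i-u_j|=\omega$. If $u=(1-\tau)u_i+\tau u_j$ and $0\le\tau\omega\le\delta/(2W)$, then for $l>j$,
$$D_{il}(u)=(1-\tau)D_{il}(u_i)+\tau\big(D_{ij}(u_j)+D_{jl}(u_j)\big)\ge(1-\tau)\delta+\tau(2\delta-\omega W)\ge\delta/2.$$
These slopes $u$ fill an interval of length $\delta/(2W)$. Let $m$ be the number of groups of this second kind. Lemma 2.2 gives $\sum\delta/W\lesssim\delta^{-1}$, the sum being over these groups. Since $\sum W^2\le1$, Hölder's inequality gives $m^{3/2}\le\sum1/W\lesssim\delta^{-2}$.

Therefore $M_1(\delta)\le32M_1(16\delta)+O(\delta^{-4/3})$. As $32\cdot16^{-4/3}<1$, iteration proves the bound. □

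## 3. Main result

**Theorem 3.1.** *Let $d\ge2$ and $p>p_d$. Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $\mathbb R^d$ whose intersection contains a point within distance $R$ of $x_0$. Put $x_n=P_{C_n}x_0$. Then*
$$\sum_{n=1}^\infty\operatorname{dist}(x_n,C_{n+1})^p\le c(d,p)\,R^p.$$

The main part of the proof is the following estimate, which passes from dimension $k-2$ to dimension $k$.

**Proposition 3.2.** *Let $k\ge2$ and $q\ge1$, and suppose that $M_{k-2}(\delta)\lesssim\delta^{-q}$ for $0<\delta\le1$. Then $M_k(\delta)\lesssim\delta^{-p}$ for $0<\delta\le1$ and every $p>1+q/2$.*

**Proof.** Consider a $\delta$-chain of length $N\ge2$ over $\mathbb R^k$. Put $L=\log(4/\delta)$, and let $K\ge2$ be an integer to be chosen later. The implied constants do not depend on $K$.

**Step 1.** We attach two widths to each index.

Define
$$\sigma_i(u)=\min_{j\ge i}\big(s_j-\langle u,y_j\rangle\big),\qquad f_i(y)=\max_{u\in\mathbb B}\big(\sigma_i(u)+\langle u,y\rangle\big).$$
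The functions $f_1\le\dots\le f_N$ are convex and $1$-Lipschitz, and $|f_i(y)|\le1+\max_j\|y-y_j\|$. For $i<N$, (2.3) gives
$$g_i(y):=s_i+\delta+\langle u_i,y-y_i\rangle\le f_{i+1}(y),\qquad\forall y\in\mathbb R^k.\tag{3.1}$$

The function $D_i=\min_{j>i}D_{ij}$ is concave and $1$-Lipschitz, and $D_i(u_i)\ge\delta$. Hence
$$E_i=\{u\in\mathbb B:\ D_i(u)\ge0\}$$
is compact and convex, and it contains the ball of radius $\delta/2$ about $(1-\delta/2)u_i$.

Let $u_i+\theta_i\nu_i$, with $\theta_i>0$ and $\|\nu_i\|=1$, be a point of $E_i$ farthest from $u_i$. Let $\omega_i$ be the greatest distance from a point of $E_i$ to the line $u_i+\mathbb R\nu_i$. Then $\delta/2\le\omega_i\le\theta_i\le2$.

By the pigeonhole principle, there are integer powers of two $\omega\le\theta$, a coordinate vector $e$ and a set $\mathcal A$ of indices such that
$$N\lesssim L^2|\mathcal A|\tag{3.2}$$
and
$$\theta/2<\theta_i\le\theta,\qquad\omega/2<\omega_i\le\omega,\qquad|\langle\nu_i,e\rangle|\ge k^{-1/2},\qquad\forall i\in\mathcal A.$$
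The set $\frac12(u_i+E_i)$ contains a triangle of area $\theta_i\omega_i/8$, on which $D_i\ge\delta/2$ by concavity. Lemma 2.2 gives
$$|\mathcal A|\,\theta\omega\lesssim M_{k-2}(\delta/4)\lesssim\delta^{-q}.\tag{3.3}$$

**Step 2.** We show that
$$f_i(y_i+v)\le g_i(y_i+v)-\delta/2\quad\text{whenever}\quad\theta_i|\langle\nu_i,v\rangle|+\omega_i\|v\|\le\delta/2.\tag{3.4}$$

For such $v$ we have $\langle u'-u_i,v\rangle\le\delta/2$ for all $u'\in E_i$. Let $u\in\mathbb B$ and $\gamma=\max\{0,-D_i(u)\}$. By concavity,
$$u_i+\frac{\delta}{\delta+\gamma}(u-u_i)\in E_i,$$
and so $\langle u-u_i,v\rangle\le(\delta+\gamma)/2$. Since $\sigma_i(u)=s_i-\langle u,y_i\rangle-\gamma$, we obtain
$$\sigma_i(u)+\langle u,y_i+v\rangle=s_i-\gamma+\langle u,v\rangle\le s_i+\langle u_i,v\rangle+\delta/2.$$
Taking the maximum over $u$ proves (3.4).

**Step 3.** We restrict the functions to one line in each short interval of time.

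Put
$$\kappa=\frac1{2\sqrt k+6},\qquad W=\frac{\kappa\delta}{\omega},\qquad\lambda=\frac{\kappa\delta}{\theta}.$$
Then $\lambda\le W$ and $\sqrt k\,W\le1$. The *block* with number $l\ge0$ is the set of $i\in\mathcal A$ with $lW^2\le t_i<(l+1)W^2$. There are at most $2W^{-2}$ nonempty blocks.

For a nonempty block $I$, put $y_I=y_{\min I}$ and $\varphi_I=f_{1+\max I}$. When working in $I$, we write $f(z)$ for $f(y_I+ze)$, where $z\in\mathbb R$. For $i\in I$, (2.2) gives $\|y_i-y_I\|\le W$, so
$$z_i:=\frac{\langle\nu_i,y_i-y_I\rangle}{\langle\nu_i,e\rangle}\in Z:=[-\sqrt k\,W,\sqrt k\,W].$$
If $|z-z_i|\le\lambda$, then $v=y_I+ze-y_i$ satisfies $|\langle\nu_i,v\rangle|\le\lambda$ and $\|v\|\le(\sqrt k+2)W$. By the choice of $\kappa$, (3.4) applies. Together with (3.1), it gives
$$f_i(z)+\delta/2\le g_i(z)\le f_{i+1}(z)\qquad\text{for }|z-z_i|\le\lambda.\tag{3.5}$$

Define $r_i=\varphi_I(z_i)-f_i(z_i)$, and note that $r_i\le6$. Partition $Z$ into $O(W/\lambda)$ intervals of length at most $\lambda$. Suppose that the interval containing $z_i$ also contains $z_j$ for at least $K$ indices $j>i$ of the same block. Each such $j$ satisfies $f_{j+1}(z_i)\ge f_j(z_i)+\delta/2$, so $r_i\ge K\delta/2$. Consequently,
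$$\#\{i\in\mathcal A:\ r_i<K\delta/2\}\lesssim K\,\frac W\lambda\,W^{-2}\lesssim K\theta\omega\,\delta^{-2}.$$

If these indices make up at least half of $\mathcal A$, then multiplication by (3.3) gives $|\mathcal A|^2\lesssim K\delta^{-2-q}$. In that case,
$$N\lesssim L^2K^{1/2}\delta^{-1-q/2}.\tag{3.6}$$
Otherwise, there are $r\in[K\delta/2,6]$ and $\mathcal A'\subset\mathcal A$ such that
$$N\lesssim L^3|\mathcal A'|,\qquad r\le r_i<2r,\quad\forall i\in\mathcal A'.\tag{3.7}$$
Steps 4 and 5 treat this second case.

**Step 4.** We construct a new chain with $r$ in place of $\delta$.

In each block $I$, consider the numbers $z_i$ with $i\in I\cap\mathcal A'$. Let $\zeta_1$ be the smallest. Given $\zeta_a$, choose an affine function $\psi_a\le\varphi_I$ on $\mathbb R^k$ that agrees with $\varphi_I$ at $y_I+\zeta_ae$. Its gradient lies in $\mathbb B$. The function $\varphi_I(z)-\psi_a(z)$ is nondecreasing for $z\ge\zeta_a$, so
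$$J_a=\{z\in Z:\ z\ge\zeta_a,\ \varphi_I(z)-\psi_a(z)\le r\}$$
is a compact interval. Let $\zeta_{a+1}$ be the smallest of our numbers to the right of $J_a$, and stop if there is none. The intervals $J_a$ cover all our numbers.

To each pair $(I,a)$ attach the point and the slope
$$(Y,S)=\big(y_I+\zeta_ae,\ \varphi_I(\zeta_a)-r\big),\qquad\nabla\psi_a.$$
Order the pairs first by block and then by $a$. We claim that every later point $(Y',S')$ satisfies $S'\ge\psi_a(Y')$.

- If it belongs to the same block, this holds because it lies to the right of $J_a$.
- If it belongs to a later block, it comes from an index $j>\max I$ with $r_j\ge r$. Then $S'\ge f_j(Y')\ge\varphi_I(Y')\ge\psi_a(Y')$.

Since $\psi_a(Y)=S+r$, this is (2.3) with $r$ in place of $\delta$.

It remains to assign times. If $I$ has number $l$, give $(I,a)$ the time
$$c_1W^2\Big(2l+\frac{\zeta_a+\sqrt k\,W}{2\sqrt k\,W}\Big).$$
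Within a block, (2.2) holds as soon as $c_1\ge4k$. For blocks with numbers $l<l'$, the times differ by at least $c_1W^2(l'-l)$, while
$$\|Y'-Y\|\le W\sqrt{l'-l+1}+2\sqrt k\,W.$$
Thus (2.2) holds for all pairs with $c_1=(\sqrt2+2\sqrt k)^2$.

The times lie in $[0,3c_1]$ and $|S|\le9$. By rescaling, the number of pairs $(I,a)$ is at most $M_k(r/B)$, where $B\ge9$ depends only on $k$.

**Step 5.** We count the indices $i\in I\cap\mathcal A'$ with $z_i\in J_a$.

For these indices put $h_i=f_i(z_i)-\psi_a(z_i)$, so that $h_i\in[-2r,0]$. Let $b_i$ be the slope of $z\mapsto g_i(z)-\psi_a(z)$. For $i<j$ we have $f_j\ge g_i$, and so (3.5) gives
$$h_j-h_i-b_i(z_j-z_i)\ge\delta/2.$$
The affine function $g_i-\psi_a$ is at most $\varphi_I-\psi_a\le r$ on $J_a$, and it is at least $-2r$ at $z_i$. Hence
$$|b_i|\operatorname{dist}(z_i,\partial J_a)\le3r.$$
We also have $|b_i|\le2$.

Subdividing dyadically towards the endpoints, cover $J_a$ by $O(L)$ intervals, each of whose lengths is either $\delta$ or at most its distance from $\partial J_a$. If $z_i$ lies in such an interval $[z_0,z_0+\ell]$, then $|b_i|\ell\le3r$. Apply Lemma 2.3 to
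$$\frac{z_i-z_0}{\ell},\qquad\frac{h_i}{3r},\qquad\frac{b_i\ell}{3r},\qquad\eta=\frac{\delta}{6r}.$$
It shows that the interval contains $z_i$ for only $O((r/\delta)^{3/2})$ indices. With (3.7) and Step 4, we obtain
$$N\lesssim L^4(r/\delta)^{3/2}M_k(r/B).\tag{3.8}$$

**Step 6.** We solve the recurrence.

Put $\beta=p-1-q/2>0$ and $K=\lceil2\delta^{-\beta}\rceil$. Define the finite quantity
$$\Phi(\delta)=\sup_{\delta\le\delta'\le1}(\delta')^pM_k(\delta').$$
In case (3.6), we have $\delta^pN\lesssim1$. In case (3.8), we have $\delta\le r/B\le1$ for small $\delta$. Since $p>3/2$, it follows that
$$\delta^pN\lesssim L^4(\delta/r)^{p-3/2}\Phi(\delta)\le L^4\delta^{\beta(p-3/2)}\Phi(\delta).$$
The coefficient of $\Phi(\delta)$ tends to $0$ with $\delta$. Hence there is a constant $c$ such that $\delta^pM_k(\delta)\le c+\frac12\Phi(\delta)$ for all $\delta\le1$. As $\Phi$ is nonincreasing, taking suprema gives $\Phi(\delta)\le2c$. □

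**Proof of Theorem 3.1.** We may assume that $x_0=0$ and $R=1$. Then $\|x_n\|\le1$ and, by (2.1), $\operatorname{dist}(x_n,C_{n+1})\le1$. Fix $q\in(p_d,p)$. Lemma 2.4, Proposition 3.2 and (1.3) give
$$M_{d-2}(\delta)\lesssim\delta^{-q},\qquad0<\delta\le1.\tag{3.9}$$

Let $0<\varepsilon\le1$. From now on, consider only the indices $i$ with $\operatorname{dist}(x_i,C_{i+1})\ge\varepsilon$. It suffices to show that there are $O(\varepsilon^{-q})$ of them, since we can then sum over dyadic $\varepsilon$. For each such $i$, separation gives a unit vector $a_i$ with
$$\langle a_i,x_j-x_i\rangle\ge\varepsilon,\qquad\forall j>i.\tag{3.10}$$
In Steps 1 and 2 we count the indices with $\frac12\le\|x_i\|\le1$, using only (2.1) and (3.10).

**Step 1.** We count the indices for which $a_i$ is almost radial.

Let $v_i$ be half the component of $a_i$ orthogonal to $x_i$. Then
$$x_i+v_i=\tfrac12a_i+\Big(1-\frac{\langle a_i,x_i\rangle}{2\|x_i\|^2}\Big)x_i,$$
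and the coefficient of $x_i$ is nonnegative. By (2.1) and (3.10),
$$\langle x_i+\tau v_i,x_j-x_i\rangle\ge\tau\varepsilon/2,\qquad0\le\tau\le1,\ j>i.\tag{3.11}$$
Suppose that $\|v_i\|\le\sqrt\varepsilon$, and put $\Delta=\|x_j\|^2-\|x_i\|^2$. With $\tau=1$ we get $\Delta/2+\sqrt{\varepsilon\Delta}\ge\varepsilon/2$, so $\Delta\ge\varepsilon/16$. There are therefore $O(1/\varepsilon)$ such indices.

**Step 2.** We count the indices with $g/2<\|v_i\|\le g$, where $\sqrt\varepsilon\le g\le1$.

Let $\kappa>0$ be a small absolute constant. Split these indices into $O(g^{-2})$ groups, in each of which $\|x_i\|^2$ varies by at most $\kappa^2g^2$. Let $z$ be the first point of a group, put $e=z/\|z\|$, and write
$$x_i=z+s_ie+y_i,\qquad y_i\perp e.$$
By (2.1), $\|x_i-z\|\le\kappa g$ and $0\le s_i\le\kappa^2g^2$. Moreover,
$$|\langle v_i,e\rangle|=\frac{|\langle v_i,z-x_i\rangle|}{\|z\|}\le2\kappa g^2.$$
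For $\frac12\le\tau\le1$, we can therefore write $x_i+\tau v_i=\beta_i(\tau)\,(e-u_i(\tau))$, where $u_i(\tau)\perp e$ and
$$\beta_i(\tau)=\|z\|+O(\kappa),\qquad u_i(\tau)=-\tau v_i/\|z\|+O(\kappa g).$$

For small $\kappa$, we have $0<\beta_i\le2$, and the segment $[u_i(\frac12),u_i(1)]$ lies in $4g\mathbb B$ and has length at least $g/8$. By (3.11), every $u$ in this segment satisfies
$$s_j-s_i-\langle u,y_j-y_i\rangle\ge\varepsilon/8$$
for all later $j$ in the group. Thus the quadruples
$$\Big(\frac{y_i}g,\ \frac{s_i}{4g^2},\ \frac u{4g},\ \frac{\|x_i\|^2-\|z\|^2}{g^2}\Big)$$
form an $\varepsilon/(32g^2)$-chain over $e^\perp\cong\mathbb R^{d-1}$, and each index has a segment of admissible slopes of length at least $1/32$.

By Lemma 2.2 and (3.9), the group has $O((g^2/\varepsilon)^q)$ members. All groups together have $O(g^{2q-2}\varepsilon^{-q})$ members. Since $q>1$, the sum over dyadic $g$ is $O(\varepsilon^{-q})$.

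**Step 3.** We sum over spherical shells.

Let $l\ge0$ and $2^l\varepsilon\le1$. Steps 1 and 2, applied to the points $2^lx_i$, show that $O((2^l\varepsilon)^{-q})$ indices satisfy $2^{-l-1}\le\|x_i\|\le2^{-l}$. The remaining points lie in $\varepsilon\mathbb B$ and are $\varepsilon$-separated, so there are $O(1)$ of them. The total is $O(\varepsilon^{-q})$. □

## 4. Consequent results

**Corollary 4.1.** *Let $H=\mathbb R^d$, $d\ge2$ and $p>p_d$. Every run of (1.1) with $\mathcal F\neq\emptyset$ satisfies*
$$\sum_{n=1}^\infty e_n^p\lesssim R^p,\qquad\min_{i\le n}e_i\lesssim R\,n^{-1/p}.$$

**Proof.** Each $C_n$ is closed and convex and contains $\mathcal F$. If $Tx_n\ne x_n$, the half-space $\{z:\|Tx_n-z\|\le\|x_n-z\|\}$ is at distance $\frac12\|x_n-Tx_n\|$ from $x_n$. So $e_n\le2\operatorname{dist}(x_n,C_{n+1})$, and Theorem 3.1 applies. □

We turn to the algorithm of [7], with $C\subset\mathbb R^d$. Let $A:\mathbb R^d\to H_2$ be a linear operator into a Hilbert space. Let $T_r^{F_1}$ and $T_r^{F_2}$ be the resolvents of equilibrium bifunctions on $C$ and on $Q\subset H_2$. We assume, as in [7, Lemma 2.3], that they are everywhere defined and firmly nonexpansive, with fixed point sets $EP(F_1)$ and $EP(F_2)$. Let $B_1,\dots,B_N$ be $\eta_i$-inverse-strongly monotone on $C$, and let $S:C\to C$ be nonexpansive. Put
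$$U_n=T_{r_n}^{F_1}\big(I+\gamma A^*(T_{r_n}^{F_2}-I)A\big),\qquad G=P_C(I-\lambda_NB_N)\cdots P_C(I-\lambda_1B_1),$$
$$\Gamma=\{x\in EP(F_1):Ax\in EP(F_2)\},\qquad S_n=\frac1{n+1}\sum_{i=0}^nS^i.$$
Here we take the $S^i$ of [7] to be the powers of $S$, as in Baillon's theorem [15]. Starting from $C_1=C$, the algorithm is
$$\begin{cases}x_n=P_{C_n}x_0,\qquad u_n=U_nx_n,\qquad y_n=Gu_n,\\ z_n=\alpha_ny_n+(1-\alpha_n)S_ny_n,\\ C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\}.\end{cases}\tag{4.1}$$

**Corollary 4.2.** *Let $d\ge2$ and $p>p_d$. Assume that $r_n>0$, $\gamma>0$, $\gamma\|A\|^2<1$, $0<\lambda_i<2\eta_i$ and $0\le\alpha_n\le a<1$. Suppose that $\mathcal F:=\Gamma\cap Fix(G)\cap Fix(S)\ne\emptyset$, and put $R=\operatorname{dist}(x_0,\mathcal F)$. Then (4.1) satisfies $\sum_n\|x_n-z_n\|^p\lesssim R^p$ and*
$$\min_{i\le n}\big(\|x_i-U_ix_i\|+\|x_i-Gx_i\|+\|x_i-Sx_i\|\big)\le cR\,n^{-1/(2p)}.$$
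*If $U_n$ and $G$ are the identity on $C$, then $\min_{i\le n}\|x_i-Sx_i\|\le cR\,n^{-1/p}$. The constant $c$ depends only on $d,p,a,N$ and the ratios $\lambda_i/\eta_i$.*

**Proof.** The mappings $U_n$ and $G$ are compositions of averaged mappings. Hence they are averaged, with constants independent of $n$ [16, Chapter 4]. So there is $\mu>0$ such that, for $x^*\in\mathcal F$,
$$\|z_n-x^*\|^2\le\|y_n-x^*\|^2\le\|x_n-x^*\|^2-\mu\big(\|x_n-u_n\|^2+\|u_n-y_n\|^2\big).$$
Thus $\mathcal F\subset C_n$, and Theorem 3.1 gives the first assertion. For $x^*=P_{\mathcal F}x_0$ we have $\|x_n-x^*\|\le R$. It follows that
$$\mu\big(\|x_n-u_n\|^2+\|u_n-y_n\|^2\big)\le2R\|x_n-z_n\|,\qquad\|x_n-z_n\|\le2R.\tag{4.2}$$

Next we use a standard computation from nonlinear ergodic theory. Let $y\in C$, $n\ge1$ and $\bar y=S_ny$. Summing $\|S^{i+1}y-S\bar y\|^2\le\|S^iy-\bar y\|^2$ over $0\le i\le n$ gives $(n+1)\|\bar y-S\bar y\|^2\le\|y-S\bar y\|^2$. Hence $(\sqrt2-1)\|\bar y-S\bar y\|\le\|y-\bar y\|$, and so $\|y-Sy\|\le5\|y-S_ny\|$. Therefore
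$$\|x_n-Sx_n\|\le2\|x_n-y_n\|+\frac5{1-a}\|y_n-z_n\|.\tag{4.3}$$

We also have $\|x_n-Gx_n\|\le2\|x_n-u_n\|+\|u_n-y_n\|$. By (4.2), each of the three residuals is at most $c(R\|x_n-z_n\|)^{1/2}$, which gives the second assertion. The last one follows from (4.3) with $y_n=x_n$. □

## 5. Examples and convergence analysis

We now show that the exponent $p_d$ in Theorem 3.1 and Corollary 4.1 cannot be lowered.

Let $P=2^\Lambda$, where $\Lambda\ge1$ is an integer. Hilbert's ordering of the grid $\{0,\dots,P-1\}^2$ has two properties [17]:

- Consecutive points are neighbours.
- For each $l\le\Lambda$, cutting the list into runs of length $4^l$ cuts the grid into squares of side $2^l$.

Traverse the list repeatedly, alternately forwards and backwards, and call each traversal a *round*. Let $w_i$ be the $i$th point visited, and let $\rho_i=\lceil i/P^2\rceil$ be the number of its round. The two properties imply
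$$\|w_j-w_i\|\lesssim\sqrt{j-i},\qquad i<j.\tag{5.1}$$

**Lemma 5.1.** *Let $m_0=2$, $m_1=4$ and $m_{k+2}=2m_k+2$. For every $k\ge0$ and every $P$ as above, there are $N=P^{m_k}$ quadruples $(y_i,s_i,u_i,t_i)\in\mathbb R^k\times\mathbb R\times\mathbb R^k\times\mathbb R$ such that, for $i<j$,*
$$D_{ij}(u_i)\ge1,\qquad\|y_j-y_i\|^2+|s_j-s_i|^2\le t_j-t_i,$$
$$\|u_i\|\lesssim1,\qquad t_N-t_1\lesssim\Lambda^2P^2N,\qquad t_{i+1}-t_i\lesssim\Lambda P\sqrt N.$$

**Proof. Step 1.** For $k=0$, take $s_i=i$ and $t_i=P^2i$.

**Step 2.** Let $k=1$, and use $P^2$ rounds. Let $v_i$ be the sum of the coordinates of $w_i$. Let $n_i(v)$ be the number of indices $l<i$ in the round of $i$ with $v_l=v$. Then $0\le n_i(v_i)\le P-1$.

The points visited before $w_i$ in its round form a disjoint union of at most $3\Lambda$ squares. In one square, the numbers of points on two adjacent diagonals differ by at most $1$. Hence
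$$|n_i(v)-n_i(v')|\le3\Lambda|v-v'|.\tag{5.2}$$
Put $b_i=P\rho_i+n_i(v_i)$ and
$$y_i=\Lambda Pv_i,\qquad s_i=b_i+4\Lambda v_i^2,\qquad u_i=8v_i/P.$$
Then $D_{ij}(u_i)=b_j-b_i+4\Lambda(v_j-v_i)^2$.

Let $i<j$. If $\rho_i<\rho_j$ or $v_i=v_j$, then $b_j-b_i\ge1$. Otherwise $n_j(v_j)\ge n_i(v_j)$, and (5.2) gives $b_j-b_i\ge-3\Lambda|v_j-v_i|$. In every case $D_{ij}(u_i)\ge1$.

Since $j-i\le P^4$, we have $|b_j-b_i|\le2P+(j-i)/P\le3P\sqrt{j-i}$. With (5.1), this gives
$$|y_j-y_i|+|s_j-s_i|\lesssim\Lambda P\sqrt{j-i}.$$
So we may take $t_i=c\Lambda^2P^2i$ with a large constant $c$.

**Step 3.** Suppose that $(y'_\rho,s'_\rho,u'_\rho,t'_\rho)$, $1\le\rho\le N'$, has been constructed for $k$ with parameter $P^2$. Use $N'$ rounds, so that $N=P^2N'=P^{m_{k+2}}$, and put
$$y_i=(y'_{\rho_i},Pw_i),\quad s_i=s'_{\rho_i}+\|w_i\|^2,\quad u_i=(u'_{\rho_i},2w_i/P),\quad t_i=2t'_{\rho_i}+cP^2i.$$
Then
$$D_{ij}(u_i)=D'_{\rho_i\rho_j}(u'_{\rho_i})+\|w_j-w_i\|^2.$$
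The first term is at least $1$ if $\rho_i<\rho_j$. If $\rho_i=\rho_j$, it vanishes and the second term is at least $1$. For large $c$, the distance condition follows from (5.1). The bounds on the times follow from $P^2\sqrt{N'}=P\sqrt N$. □

**Theorem 5.2.** *For each $d\ge2$ there is $c>0$ with the following property. For all sufficiently small $\varepsilon>0$, put*
$$n_\varepsilon=\Big\lceil\frac{c\,\varepsilon^{-p_d}}{\log^2(1/\varepsilon)}\Big\rceil.$$
*Then there are runs of (1.1), with $C=\mathbb R^d$ and $R=1$, of each of the following kinds.*

(i) *Each $\mathcal T_n$ consists of one nonexpansive mapping $T_n$, and $e_n>\varepsilon$ for at least $n_\varepsilon$ indices $n$.*

(ii) *$\mathcal T_n=\{V_1,V_2\}$ for all $n$, where $V_1,V_2$ are quasi-nonexpansive with Lipschitz constants depending only on $d$, and $e_n>\varepsilon$ for every $n\le n_\varepsilon$.*

**Proof. Step 1.** We place the points in $\mathbb R^d$.

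Apply Lemma 5.1 with $k=d-2$. Let $E$ be a constant multiple of $\Lambda P\sqrt N$ with $E^2\ge t_N-t_1$. Put
$$\xi_i=\frac{(y_i-y_1,\ s_i-s_1)}E,\qquad\tau_i=\frac{t_i-t_1}{E^2},\qquad q_i=\Big(\xi_i,\sqrt{5+5\tau_i-\|\xi_i\|^2}\Big).$$
Then $\|\xi_i\|\le1$ and $\|q_i\|^2=5+5\tau_i$.

Let $i<j$ and $\Delta=\tau_j-\tau_i\in(0,1]$. We have $\|\xi_j-\xi_i\|^2\le\Delta$. The last coordinates of $q_i$ and $q_j$ are at least $2$, so they differ by at most $(5\Delta+2\sqrt\Delta)/4\le\frac74\sqrt\Delta$. Thus $\|q_j-q_i\|^2<5\Delta=\|q_j\|^2-\|q_i\|^2$, that is,
$$\langle q_i,q_j-q_i\rangle>0.\tag{5.3}$$

Let $a_i$ be the unit vector in the direction $(-u_i,1,0)$. For a suitable constant multiple $\delta\le1$ of $1/E$,
$$\langle a_i,q_j-q_i\rangle\ge\delta\quad(i<j),\qquad\tau_{i+1}-\tau_i\lesssim\delta.\tag{5.4}$$
Define the half-spaces
$$A_i=\{x:\langle a_i,x-q_i\rangle\ge\delta/2\},\qquad Q_i=\{x:\langle q_i,x-q_i\rangle\ge0\}.$$
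By (5.3) and (5.4), both contain every $q_j$ with $j>i$ in their interiors. Also $q_i\notin Q_{i+1}$, and
$$\operatorname{dist}(q_i,Q_{i+1})\le\frac{\|q_{i+1}\|^2-\|q_i\|^2}{\|q_{i+1}\|}\lesssim\delta.\tag{5.5}$$

Take $x_0=0$ and $x^*=q_N$. We shall use two observations.

- If $x$ lies outside a half-space $D$ and $Tx=2P_Dx-x$, then the cut made by $T$ at $x$ in (1.1) is exactly $D$.
- If $q_i\in C_n\subset Q_i$, then $x_n=q_i$.

**Step 2.** We construct the run in (i).

Use the nonexpansive mappings $2P_D-I$ for the half-spaces
$$Q_1,\ A_1,\ Q_2,\ A_2,\ \dots,\ A_{N-1},\ Q_N$$
in this order, and use the identity afterwards. The common fixed point nearest to $0$ is $x^*$.

The sets $C_n$ with $n\le2i$ contain $q_i$. If $x_{2i-1}\notin Q_i$, the cut at that step is $Q_i$, and so $x_{2i}=q_i$. If $x_{2i-1}\in Q_i$, then $\|x_{2i-1}\|\le\|q_i\|$ forces $x_{2i-1}=q_i$, and again $x_{2i}=q_i$. Hence $e_{2i}=\delta$ for $1\le i<N$.

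**Step 3.** We construct the run in (ii).

On the finite set $X=\{0,q_1,\dots,q_{N-2}\}$, prescribe
$$V_10=V_20=2q_1,\qquad V_1q_i=q_i+\delta a_i,\qquad V_2q_i=2P_{Q_{i+1}}q_i-q_i.$$
The $q_i$ are $\delta$-separated and have norms in $[\sqrt5,\sqrt{10}]$. By (5.5), they are moved by $O(\delta)$. So both mappings are Lipschitz on $X$, with a constant depending only on $d$. By Kirszbraun's theorem [18], they extend to mappings $\tilde V_1,\tilde V_2:\mathbb R^d\to\mathbb R^d$ with the same constant.

The point $x^*$ is interior to all the half-spaces involved. Hence there is $\gamma\in(0,1)$ such that $\|V_lx-x^*\|\le\gamma\|x-x^*\|$ for $x\in X$ and $l=1,2$. For general $x$, define $V_lx$ as the projection of $\tilde V_lx$ onto the ball with centre $x^*$ and radius $\gamma\|x-x^*\|$. This preserves the values on $X$ and increases the Lipschitz constant by at most $1$. Each $V_l$ is now quasi-nonexpansive, with $Fix(V_l)=\{x^*\}$.

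By the two observations, $x_1=0$ and $x_{i+1}=q_i$ for $1\le i\le N-1$. Thus $e_n\ge\delta$ for all $n\le N-1$.

**Step 4.** We choose $P$.

Dilate both examples by $1/\|x^*\|\in[1/\sqrt{10},1/\sqrt5]$, so that $R=1$. The recurrences for $m_k$ and $p_d$ give $p_d=2m_{d-2}/(2+m_{d-2})$. Hence $N=(P\sqrt N)^{p_d}$, which is a constant multiple of $(\Lambda\delta)^{-p_d}$.

Take the largest $P$ with $\delta/\sqrt{10}>\varepsilon$. Doubling $P$ changes $\delta$ by a bounded factor, so $\delta\lesssim\varepsilon$ and $\Lambda\lesssim\log(1/\varepsilon)$. Since $p_d<2$, we get $N-1\ge n_\varepsilon$ for a suitable $c$. □

Corollary 4.1 and Theorem 5.2(i) show that $p_d$ is the critical exponent in Problem 1. Corollary 4.1 and Theorem 5.2(ii) answer Problem 2 as follows.

**Corollary 5.3.** *Let $d\ge2$ and $m\ge2$. Consider all runs of (1.1) in $\mathbb R^d$ with $R\le1$ in which every $\mathcal T_n$ is the same family of at most $m$ quasi-nonexpansive mappings. Let $\mathcal N(\varepsilon)$ be the supremum of $\min\{n:e_n\le\varepsilon\}$ over these runs. Then*
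$$\lim_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon)}{\log(1/\varepsilon)}=p_d.$$

**Remark 5.4.** We have not decided the endpoint $p=p_d$. The upper bound on the number of steps also holds for a single mapping, and for a fixed finite family of nonexpansive mappings. Our examples do not show that it is sharp in those two narrower classes.
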